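# Ranking Forward Curve Models for Natural Gas Storage Valuation, with Sharp One-Factor Bounds under Proportional Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value of natural gas storage depends on correlations among futures prices, which are hard to infer from market data and make valuation high dimensional. We determine when one multidimensional Black model values storage at least as highly as another for all contracts, maturity dates, and initial forward curves. Under a nondegeneracy condition, this happens if and only if it assigns at least as much variance to every position that is long one maturity and short a basket of later ones. When operating costs are proportional to the price, as fuel losses are, only positions of zero net value matter. The criterion remains sufficient, and a futures hedge enforces the ranking almost surely, when one model has bounded stochastic volatilities and correlations.

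For proportional costs, it follows that one-factor models are extremal. Given caps on the volatilities of adjacent calendar spreads, a one-factor model attains the largest possible storage value. Given futures volatilities that are nonincreasing in maturity, another attains the smallest. Per-unit cash costs change these bounds by at most an explicit amount. We also consider general one-factor spot models. Under monotonicity and regularity conditions, their optimal policy earns in expectation at least its model value in every market with the same dynamics of each individual futures price, whatever the dependence across maturities.

## 1. Introduction

A merchant who leases natural gas storage earns differences between the prices of gas delivered on different dates, subject to limits on space, injection, and withdrawal. The worth of the lease thus depends on how futures prices move relative to one another. Options on futures reveal the volatility of each maturity, but not the correlations between maturities.

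Stochastic dynamic programming values storage easily when a single factor drives all prices. Traders distrust such models because they may be inconsistent with the instruments used for hedging (Eydeland and Wolyniec [9]). Lai, Margot, and Secomandi [12] therefore use a multidimensional Black model, with one factor per maturity. They bound the value of storage by simulation and find several reoptimized heuristics to be nearly optimal.

Their bounds require a correlation matrix. Lacking the data to imply one, they try two. For one contract, with the same forward curve and volatilities, their upper bound is 4.26 under the first matrix and 9.93 under the second [12, Table 3]. This difference far exceeds the optimality gaps of the best heuristics. It raises two questions. Which features of a price model make storage more valuable? What does a low-dimensional dynamic program say about a high-dimensional market whose correlations are unknown?

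We make three contributions. First, we characterize the order in which storage ranks price models. Call a position that is long one maturity and short later ones a *strip spread*. A model in which every strip spread is at least as volatile gives at least as high a storage value (Theorem 1). One of the two models must be lognormal. The other may have arbitrary bounded stochastic volatilities and correlations. For Black models with distinct nonzero factor loadings, the condition is also necessary for the ranking to hold on all instances (Theorem 2). When costs are proportional to the price, only strip spreads of zero net value matter. One consequence is that raising a correlation can raise the value of storage (Corollary 1).

Second, for proportional costs we solve the valuation problem with unknown correlations in the three cases of Table 1 (Theorem 3). Each case optimizes over markets with any number of factors and stochastic correlations. Each answer is the value of a dynamic program with one or two price factors. Proposition 1 bounds the effect of per-unit cash costs.

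Table 1: Sharp Bounds for Contracts with Proportional Costs.

| Information about the market | Quantity | Attained by |
|---|---|---|
| Caps on adjacent spread volatilities | Largest value | A one-factor model |
| Futures volatilities, nonincreasing in maturity | Smallest value | A one-factor model |
| Such volatilities, and adjacent correlations at least $\cos\gamma_j$, where $\sum_j\gamma_j\le\pi/2$ | Range of values | A one-factor and a two-factor model |

Third, we show that spot price policies are robust (Theorem 4). Take a stochastically increasing spot price model with regular futures prices and basestock targets that are nonincreasing in the price. Its optimal policy ignores the forward curve. Nevertheless, this policy earns in expectation at least its model value in any market in which each futures price, taken by itself, evolves as in the model. This result allows jumps and cash costs.

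Our work is related to the literature on model risk in storage valuation. Bjerksund et al. [4], Boogert and de Jong [5], Hénaff et al. [10], and Secomandi et al. [18] quantify how values and hedges vary across calibrated models. The dual bounds in [12] and Secomandi [17], which build on Brown et al. [6], apply to one fully specified model. In contrast, our bounds hold over classes of models and need no simulation. A similar question about the number of factors has been studied numerically for Bermudan swaptions (Longstaff et al. [13], Andersen and Andreasen [1]).

The closest comparison theorem that we know of is due to Pagès and Yeo [15]. Under convexity assumptions, they order the values of swing contracts when two covariance matrices differ by a positive semidefinite matrix. That order never compares two different covariance matrices with the same diagonal. It also never places a matrix of rank one above a matrix of higher rank. Table 1 requires both kinds of comparison. Bergenthum and Rüschendorf [3] compare option prices under convex and directionally convex orders, and Müller and Rüschendorf [14] study how dependence affects optimal stopping values.

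We borrow several techniques. The hedging argument is that of El Karoui et al. [8], and worst-case valuation over volatilities goes back to Avellaneda et al. [2]. Gaussian comparison through second derivatives is in the tradition of Slepian [19], and we smooth maxima as in Chatterjee [7]. Lemma 1 uses the lattice arguments of [12] and Secomandi [16]. Splitting a one-factor value into claims on single maturities recalls Jamshidian [11]. The main new step is Lemma 2, which identifies the directions in which the storage value function can be curved.

We formulate the problem in §2, compare price models in §3, and derive the sharp bounds in §4. We analyze spot price policies in §5, discuss the instances of [12] in §6, and conclude in §7.

## 2. Valuation Problem and Price Models

In this section, we describe the storage contract of [12] and the price models that we consider.

Trading occurs at maturities $0=T_0<\dots<T_{N-1}$, with $N\ge3$. Inventory lies in $\mathcal X:=[0,\bar x]$ and starts at $x_0$. An action $a$ is a withdrawal and sale if positive, and a purchase and injection if negative. It changes inventory from $x$ to $x-a$. Given capacities $C^I\le0\le C^W$, the feasible actions are
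$$\mathcal A(x):=[C^I\vee(x-\bar x),\;C^W\wedge x].$$
The stage $i$ reward at spot price $s>0$, discounted to time $0$, is $r_i(a,s):=g_i(a)s-c_i(a)$, where
$$g_i(a):=\delta^i\min\{\alpha_i^Ia,\alpha_i^Wa\},\qquad c_i(a):=\delta^i(c^Ia^-+c^Wa^+).$$
Here $\delta\in(0,1]$ is the discount factor, $0\le\alpha_i^W\le1\le\alpha_i^I$ are fuel coefficients, and $c^I,c^W\ge0$ are per-unit cash costs. The reward is concave in $a$, and $g_i$ is nondecreasing. We let $K$ be the maximum of $|g_i(a)|$ over all $i$ and $a\in[C^I,C^W]$. A contract is *proportional* if $c^I=c^W=0$.

A *model* consists of a filtered probability space with a risk-neutral measure, a finite-dimensional Brownian motion $Z$ for this filtration, and bounded progressively measurable loading vectors $v=(v_1,\dots,v_{N-1})$. Starting from a given positive curve $(F_j(0))_{j\ge0}$, futures prices satisfy
$$dF_j(t)=F_j(t)\,v_j(t)\cdot dZ(t),\qquad 0\le t\le T_j.$$
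The spot price is $s_j:=F_j(T_j)$. The volatility of maturity $j$ is the Euclidean norm $|v_j|$, and the covariance matrix is $\Sigma^v:=(v_j\cdot v_k)_{j,k}$.

A model is *lognormal* if its loadings are deterministic continuous functions of time. It is a *Black model* if they are constant. Black models are those used in [12], with $v_j\cdot v_k=\rho_{jk}\sigma_j\sigma_k$.

A policy chooses $a_i\in\mathcal A(x_i)$ using all the information available at $T_i$. The value of storage is
$$V(v):=\sup_{\text{policies}}\mathbb E\sum_{i=0}^{N-1}r_i(a_i,s_i).$$
With $N$ fixed, an *instance* specifies the maturity dates, the initial curve, and the contract, including $\delta$ and $x_0$.

For a lognormal model $u$, define
$$M_j(t,t'):=\exp\Big(\int_t^{t'}u_j\cdot dZ-\frac12\int_t^{t'}|u_j(\tau)|^2\,d\tau\Big).$$
Write $\mathbf F=(F_j)_{j>i}$ for the futures prices in stage $i$. The dynamic program of model $u$ is given by $W_{N-1}:=0$ and
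$$U_i(x,s,\mathbf F):=\max_{a\in\mathcal A(x)}\{r_i(a,s)+W_i(T_i,x-a,\mathbf F)\},\tag{1}$$
$$W_i(t,y,\mathbf F):=\mathbb E\,U_{i+1}\big(y,(F_jM_j(t,T_{i+1}))_{j>i}\big),\qquad T_i\le t\le T_{i+1}.\tag{2}$$

The *rolling $u$ policy* takes the largest maximizer in (1) at the observed inventory and forward curve. That is, it re-solves model $u$ from the current curve in each stage, so it can be used in any market. For $u=0$ it is the rolling intrinsic policy.

If $u$ is a Black model with $k$ factors, the curve at $T_i$ is a function of $Z(T_i)\in\mathbb R^k$. Solving (1)-(2) from a given curve then takes $k+1$ state variables, whatever $N$ is.

## 3. Comparison of Price Models

In this section, we define two orders on models and show that they are the orders induced by storage.

A *strip spread with front $i$*, where $1\le i\le N-1$, is a vector $n$ with
$$n_j=0\ \ (j<i),\qquad n_i\ge0,\qquad n_j\le0\ \ (j>i).$$
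Its entries are amounts of money exposed to the various maturities. Its volatility in model $v$ is $|v[n]|$, where $v[n]:=\sum_jn_jv_j$. It is *balanced* if $\sum_jn_j=0$. Let $e_j$ be the $j$th unit vector. A nonzero balanced strip spread is a positive multiple of $e_i-\sum_{j>i}\lambda_je_j$ for a probability vector $\lambda$.

Consider two models $v$ and $w$, at least one of them lognormal. We write $v\preceq w$ if, almost surely,
$$|v[n](t)|\le|w[n](t)|$$
for every $i$, every strip spread $n$ with front $i$, and every $t<T_i$. We write $v\preceq_0w$ if this holds for balanced strip spreads.

We fix a lognormal model $u$ and begin with standard properties of its value functions.

**Lemma 1 (Value functions).** *The functions $U_i$ and $W_i(t,\cdot,\cdot)$ have the following properties.*

*(a) They are continuous, concave in inventory, convex in the price vector, and $K$-Lipschitz in each price.*

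*(b) The gain from a given increase in inventory is nondecreasing in each price.*

*(c) For a proportional contract, they are positively homogeneous of degree one in the price vector.*

*Proof.* We use backward induction. Every property passes from $U_{i+1}$ to $W_i$ because each $M_j$ is positive with mean one. Properties (a) and (c) pass from $W_i$ to $U_i$ because $\mathcal A(x)$ is compact, varies continuously, has a convex graph, and does not depend on prices.

For (b), recall that a concave function of the difference of two variables is supermodular in them. Fix $j>i$ and put $y=x-a$. The objective $r_i(x-y,s)+W_i(T_i,y,\mathbf F)$ is supermodular in $(x,y,F_j)$, and the feasible pairs $(x,y)$ form a sublattice of $\mathbb R^2$. Partial maximization preserves supermodularity (Topkis [20, Theorem 2.7.6]), so $U_i$ is supermodular in $(x,F_j)$.

Likewise, $r_i(a,s)+W_i(T_i,x-a,\mathbf F)$ is supermodular in $(x,a,s)$, and the feasible pairs $(x,a)$ form a sublattice. Hence $U_i$ is supermodular in $(x,s)$. □

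The value functions need not be smooth. For a symmetric matrix $A$, define
$$L_Af:=\sum_{j,k}A_{jk}F_jF_k\,\partial_j\partial_kf.$$
Let $\mathcal C_A$ be the set of continuous functions on the open positive orthant with $L_Af\ge0$ in the sense of distributions. For smooth functions this is the pointwise inequality. The set $\mathcal C_A$ is closed under locally uniform limits.

The operator $L_A$ commutes with rescaling of the coordinates. Let $\circ$ denote the componentwise product. By Fubini's theorem, for every positive integrable random vector $\xi$,
$$f\in\mathcal C_A\text{ and }f\text{ Lipschitz}\quad\Longrightarrow\quad \mathbb Ef(\,\cdot\circ\xi)\in\mathcal C_A.\tag{3}$$

We smooth a Lipschitz function by setting $f^\varepsilon(\mathbf F):=\mathbb Ef(\mathbf F\circ\exp(\varepsilon\zeta))$, where $\zeta$ is a standard normal vector and $0<\varepsilon\le1$. The functions $f^\varepsilon$ are smooth, have uniformly bounded gradients, and converge locally uniformly to $f$. Smoothing preserves membership in $\mathcal C_A$ and properties (b) and (c) of Lemma 1.

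The next lemma says that all the curvature of the value function comes from strip spreads. In stage $i$ we identify $s$ with the coordinate $F_i$.

**Lemma 2 (Curvature).** *Let $i\ge1$, and let $A$ be a symmetric matrix indexed by $\{i,\dots,N-1\}$. Suppose that $n^\top An\ge0$ for every strip spread $n$ with front at least $i$. Then $U_i(x,\cdot)\in\mathcal C_A$ for all $x\in\mathcal X$. For a proportional contract, the hypothesis is needed only for balanced strip spreads.*

*Proof.* We use backward induction on $i$. Fix actions $a_1<\dots<a_\ell$ in $\mathcal A(x)$ and define
$$f_p(s,\mathbf F):=r_i(a_p,s)+W_i^\varepsilon(T_i,x-a_p,\mathbf F).$$
The first term is affine in $s$, and the second does not depend on $s$. Thus $L_Af_p\ge0$. This is trivial if $i=N-1$. Otherwise it follows from (2), (3), and the induction hypothesis applied to $A$ without its $i$th row and column.

Let $\tau:=s$ for a proportional contract and $\tau:=1$ otherwise. For $\beta>0$, set
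$$f:=\frac\tau\beta\log\sum_p e^{\beta f_p/\tau},\qquad \omega_p:=\frac{e^{\beta f_p/\tau}}{\sum_qe^{\beta f_q/\tau}},\qquad h_{pq}:=\frac{f_p-f_q}{\tau}.$$
Because $\tau$ is affine, differentiating twice gives
$$\nabla^2f=\sum_p\omega_p\nabla^2f_p+\beta\tau\sum_{p>q}\omega_p\omega_q\,\nabla h_{pq}\nabla h_{pq}^\top.$$
With $n^{pq}:=(F_j\partial_jh_{pq})_{j\ge i}$, this yields
$$L_Af=\sum_p\omega_pL_Af_p+\beta\tau\sum_{p>q}\omega_p\omega_q\,(n^{pq})^\top A\,n^{pq}.\tag{4}$$

Let $p>q$. Action $a_p$ leaves less inventory than $a_q$, so Lemma 1(b) gives $n_j^{pq}\le0$ for $j>i$. There are two cases.

If $\tau=1$, then $n_i^{pq}=s[g_i(a_p)-g_i(a_q)]\ge0$. Thus $n^{pq}$ is a strip spread with front $i$.

If $\tau=s$, then $h_{pq}$ is homogeneous of degree zero by Lemma 1(c). Euler's identity gives $\sum_jn_j^{pq}=0$. Thus $n^{pq}$ is a balanced strip spread with front $i$.

In both cases (4) shows that $f\in\mathcal C_A$. Let $\beta\to\infty$, then let $\varepsilon\to0$, and finally let the finite action sets increase to a dense subset of $\mathcal A(x)$. Each limit is locally uniform, and the last one is $U_i(x,\cdot)$. □

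We now define the hedge. Gaussian integration by parts gives
$$F_j\partial_jf^\varepsilon(\mathbf F)=\mathbb E\Big[\zeta_j\,\frac{f(\mathbf F\circ\exp(\varepsilon\zeta))-f(\mathbf F)}{\varepsilon}\Big].$$
If $f$ is convex and Lipschitz, the quotient converges to the directional derivative of $f$ along $\mathbf F\circ\zeta$, and dominated convergence applies. Hence $\Delta_i:=\lim_{\varepsilon\to0}\nabla W_i^\varepsilon$ exists everywhere and is bounded. It equals $\nabla W_i$ wherever that gradient exists. Given a policy, let
$$H_i:=\int_{T_i}^{T_{i+1}}\Delta_i(t,x_{i+1},\mathbf F(t))\cdot d\mathbf F(t),\qquad H:=\sum_{i=0}^{N-2}H_i.$$
Then $-H$ is the discounted gain from delta hedging according to model $u$. It has mean zero in every model.

**Theorem 1 (Comparison and hedging).** *Let $u$ be lognormal, and let prices follow an arbitrary model $v$.*

*(a) If $u\preceq v$, then the rolling $u$ policy satisfies $\sum_ir_i(a_i,s_i)-H\ge V(u)$ almost surely. Hence $V(v)\ge V(u)$.*

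*(b) If $v\preceq u$, then every policy satisfies $\sum_ir_i(a_i,s_i)-H\le V(u)$ almost surely. Hence $V(v)\le V(u)$.*

*For a proportional contract, $\preceq$ can be replaced by $\preceq_0$.*

*Proof.* Fix $i\le N-2$. In log prices, $W_i^\varepsilon$ is the convolution of $U_{i+1}$ with a nondegenerate Gaussian density whose parameters are continuously differentiable in $t$. It is therefore of class $C^{1,2}$ in $(t,\mathbf F)$, and it satisfies
$$\partial_tW_i^\varepsilon+\tfrac12L_{\Sigma^u(t)}W_i^\varepsilon=0.$$

The inventory $x_{i+1}$ is known at $T_i$. Let $A(t)$ be $\Sigma^v(t)-\Sigma^u(t)$ restricted to maturities $j>i$. Itô's formula gives
$$U_{i+1}^\varepsilon(x_{i+1},\mathbf F(T_{i+1}))-W_i^\varepsilon(T_i,x_{i+1},\mathbf F(T_i))=\int_{T_i}^{T_{i+1}}\nabla W_i^\varepsilon\cdot d\mathbf F+\frac12\int_{T_i}^{T_{i+1}}L_{A(t)}W_i^\varepsilon\,dt.$$

In case (a), $A(t)$ satisfies the hypothesis of Lemma 2 for stage $i+1$ whenever $T_i<t<T_{i+1}$. By that lemma and (3), $L_AW_i^\varepsilon\ge0$ at every point and for every such matrix $A$. The last integral is thus nonnegative, although $A(t)$ is random. As $\varepsilon\to0$, the stochastic integral converges to $H_i$ in $L^2$ by dominated convergence. Therefore
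$$U_{i+1}(x_{i+1},\mathbf F(T_{i+1}))\ge W_i(T_i,x_{i+1},\mathbf F(T_i))+H_i.\tag{5}$$
Along the rolling $u$ policy, $U_i=r_i+W_i$ at time $T_i$. Summing over stages gives $\sum_ir_i-H\ge U_0$, where $U_0$ is evaluated at the initial state.

In case (b), the same argument applied to $-A(t)$ reverses (5). Every policy satisfies $U_i\ge r_i+W_i$ at time $T_i$, so $\sum_ir_i-H\le U_0$.

Both conclusions apply when $v=u$. Taking expectations then shows that $U_0=V(u)$. □

**Remark 1 (Reoptimization).** Lai et al. [12] observe that it matters which model is reoptimized. Part (a) shows that a lognormal model that understates the volatility of every strip spread is safe to reoptimize: its hedged rolling policy delivers at least the initial model value. For $u=0$ this is the known dominance of the rolling intrinsic value over the intrinsic value (see [17]).

The next theorem shows that the conditions of Theorem 1 cannot be weakened.

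**Theorem 2 (Characterization).** *Let $u$ and $w$ be Black models, and suppose that $u_1,\dots,u_{N-1}$ are distinct and nonzero.*

*(a) $V(u)\le V(w)$ on every instance if and only if $u\preceq w$.*

*(b) $V(u)\le V(w)$ on every instance with a proportional contract if and only if $u\preceq_0w$.*

*Proof.* Sufficiency is Theorem 1. For necessity, suppose that $|u[n]|>|w[n]|$ for a strip spread $n$ with front $i$, which is balanced in case (b). We construct a storage contract that approximates an option on $n$.

We may assume that $i\le N-2$, because $e_{N-1}$ has the same volatility as $-e_{N-1}$, which has front $N-2$. By continuity and scaling, we may also assume that
$$n=\mu e_i-\sum_{j>i}\lambda_je_j,\qquad\mu>0,\quad\lambda_j>0,\quad\sum_{j>i}\lambda_j=1,$$
with $\mu=1$ in case (b).

In either model, let $Y:=\sum_jn_j(F_j(T_i)/F_j(0)-1)$. Its law does not depend on the initial curve, and its mean is zero. Write $O(u)$ and $O(w)$ for $\mathbb EY^+=\mathbb EY^-$ in the two models. As $T_i\to0$, in model $u$ the $L^2$ distance between $Y$ and $u[n]\cdot Z(T_i)$ is of order $T_i$. Thus $O(u)/\sqrt{T_i}\to|u[n]|/\sqrt{2\pi}$, and similarly for $w$. Fix $T_1<\dots<T_i$ so small that $O(u)>O(w)$.

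Set $\bar x=C^W=\delta=1$ and $c^W=(\mu-1)^+$. Set $\alpha_k^W=1$ for all $k$, and $F_j(0)=\lambda_j$ for $j>i$.

At time $T_{i+1}$, a unit in storage can be committed to the maturity with the highest futures price, or else abandoned. With all prices taken at $T_{i+1}$, its conditional expected revenue is
$$\Big(\max_{j>i}F_j-c^W\Big)^+\ge\sum_{j>i}F_j-\sum_{i<j<k}\sqrt{F_jF_k}-\sum_{j>i}\sqrt{c^WF_j}.\tag{6}$$
This inequality uses the fact that the minimum of two nonnegative numbers is at most their geometric mean. In model $u$,
$$\mathbb E\sqrt{F_jF_k}=\sqrt{\lambda_j\lambda_k}\,e^{-|u_j-u_k|^2T_{i+1}/8},\qquad\mathbb E\sqrt{F_j}=\sqrt{\lambda_j}\,e^{-|u_j|^2T_{i+1}/8}.$$
Let $\kappa$ be the total expectation of the two subtracted sums in (6). Choose $T_{i+1}$ so large that $\kappa<O(u)-O(w)$, and choose any later dates. There are two cases.

*Case $\mu\le1$.* Take $x_0=0$, $C^I=-1$, $c^I=1-\mu$, and $\alpha_k^I=\alpha\ge1$ for all $k$. Take $F_i(0)=\mu/\alpha$ and $F_k(0)=1$ for $k<i$. This contract is proportional if $\mu=1$. We have
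$$\sum_{j>i}F_j(T_i)-\alpha s_i-c^I=-Y.$$
Buying one unit at $T_i$ when $Y<0$ and using (6) gives $V(u)\ge O(u)-\kappa$ for every $\alpha$.

Under any policy, the withdrawal in stage $j$ is at most $\sum_{k<j}a_k^-$. The total reward is thus at most $\sum_ka_k^-(\sum_{j>k}s_j-\alpha s_k-c^I)$. Since $0\le a_k^-\le1$, conditioning at $T_k$ gives
$$V(w)\le\sum_k\mathbb E\Big(\sum_{j>k}F_j(T_k)-\alpha s_k-c^I\Big)^+.$$
The term $k=i$ equals $O(w)$. The other terms vanish as $\alpha\to\infty$ by dominated convergence. Hence $V(u)>V(w)$ for large $\alpha$.

*Case $\mu>1$.* Take $x_0=1$, $C^I=0$, and $F_k(0)=\varepsilon$ for $k<i$, with $F_i(0)=\mu$. Now
$$s_i-c^W-\sum_{j>i}F_j(T_i)=Y.$$
Selling at $T_i$ when $Y>0$, and otherwise using (6), gives $V(u)\ge1+O(u)-\kappa$.

Every policy earns at most $\sum_{k<i}s_k+a_i(s_i-c^W)+(1-a_i)\sum_{j>i}s_j$. Taking expectations gives $V(w)\le i\varepsilon+1+O(w)$. Hence $V(u)>V(w)$ for small $\varepsilon$. □

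The instances in this proof use widely separated dates and, in the first case, a large fuel coefficient. Theorem 2 concerns rankings that hold on all instances. A particular instance can rank two models that our orders do not.

**Corollary 1 (Correlations).** *Consider Black models with fixed positive volatilities $\sigma_j$.*

*(a) Let $2\le j<k$. Suppose that a positive definite correlation matrix is obtained from another correlation matrix by increasing only $\rho_{jk}=\rho_{kj}$. This change strictly increases the value of storage on some instance with a proportional contract.*

*(b) Suppose that $\sigma_j\le2\sigma_i$ whenever $i<j$. If all off-diagonal correlations are lowered by the same amount, and the result is a correlation matrix, then the value of no proportional contract decreases.*

*Proof.* (a) The change strictly increases the variance of $e_1-(e_j+e_k)/2$. The new loadings are linearly independent, so Theorem 2(b) applies with the new model as $u$.

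(b) Let the decrease be $\kappa$. Take $n=e_i-\sum_{j>i}\lambda_je_j$ and put $\bar\sigma:=\sum_{j>i}\lambda_j\sigma_j$. The variance of $n$ changes by
$$\kappa\Big[\sum_jn_j^2\sigma_j^2-(\sigma_i-\bar\sigma)^2\Big]\ge\kappa\bar\sigma(2\sigma_i-\bar\sigma)\ge0.$$
Apply Theorem 1. □

In part (a), no spread between two maturities becomes more volatile. Viewing storage as a basket of calendar spread options can therefore give the wrong sign for its sensitivity to a correlation.

## 4. Sharp Low-dimensional Bounds

In this section, we find the extreme values of storage when the model is only partly known. For scalars $\sigma=(\sigma_1,\dots,\sigma_{N-1})$, let $V^1(\sigma)$ be the value in the one-factor Black model
$$F_j(t)=F_j(0)\exp\big(\sigma_jZ(t)-\sigma_j^2t/2\big).$$
The classes below allow any number of factors and stochastic loadings. Each restriction must hold almost surely at all times before the futures involved expire.

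**Theorem 3 (Extremal models).** *Fix an instance with a proportional contract.*

*(a) Let $d_1,\dots,d_{N-2}\ge0$ and $\hat\sigma_j:=\sum_{k=j}^{N-2}d_k$. Among models with $|v_j-v_{j+1}|\le d_j$ for all $j$, the maximum of $V(v)$ is $V^1(\hat\sigma)$.*

*(b) Let $\sigma_1\ge\dots\ge\sigma_{N-1}>0$. Among models with $|v_j|=\sigma_j$ for all $j$, the minimum of $V(v)$ is $V^1(\sigma)$. A single policy and hedge earn at least this amount almost surely in all these models.*

*(c) In part (b), require also that the correlation between maturities $j$ and $j+1$ be at least $\cos\gamma_j$, where $\gamma_j\ge0$ and $\sum_j\gamma_j\le\pi/2$. The set of possible values is then the interval $[V^1(\sigma),V(u)]$, where $u$ is the two-factor Black model*
$$u_j:=\sigma_j(\cos\theta_j,\sin\theta_j),\qquad\theta_j:=\sum_{k<j}\gamma_k.$$

*Proof.* Each proposed extremal model belongs to its class. By Theorem 1, the bounds follow once we compare the volatilities of $n=e_i-\sum_{j>i}\lambda_je_j$ at each time $t<T_i$.

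(a) The triangle inequality gives
$$|v[n]|\le\sum_{j>i}\lambda_j|v_i-v_j|\le\sum_{j>i}\lambda_j(\hat\sigma_i-\hat\sigma_j)=|\hat\sigma[n]|.$$

(b) The triangle inequality and the ordering of the volatilities give
$$|v[n]|\ge\sigma_i-\sum_{j>i}\lambda_j\sigma_j=|\sigma[n]|.$$
The policy and hedge in Theorem 1(a) do not depend on $v$.

(c) Suppose that $v[n]\ne0$, and let $b:=v[n]/|v[n]|$. We have
$$v_i\cdot v[n]\ge\sigma_i\Big(\sigma_i-\sum_{j>i}\lambda_j\sigma_j\Big)\ge0,$$
so the angle $\varphi$ between $b$ and $v_i$ is at most $\pi/2$. By the triangle inequality for angles, the angle between $b$ and $v_j$ is at most $\varphi+\theta_j-\theta_i\le\pi$. Since the cosine decreases on $[0,\pi]$,
$$|v[n]|=b\cdot v[n]\le\sigma_i\cos\varphi-\sum_{j>i}\lambda_j\sigma_j\cos(\varphi+\theta_j-\theta_i).$$
The right side is the inner product of $u[n]$ with the planar unit vector at angle $\theta_i-\varphi$. It is thus at most $|u[n]|$, and so $V(v)\le V(u)$.

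To obtain the intermediate values, multiply all the angles $\theta_j$ by a common number in $[0,1]$. The resulting models belong to the class and can be driven by the same Brownian motion. The values of any two of them differ by at most $K\sum_j\mathbb E|s_j-s_j'|$, where $s_j$ and $s_j'$ are their spot prices. The value therefore moves continuously from $V^1(\sigma)$ to $V(u)$. □

The direction of the bias of a one-factor model thus depends on its calibration. Fitted to nonincreasing futures volatilities, it gives a lower bound. Fitted to adjacent spread volatilities as in (a), it gives an upper bound.

**Remark 2 (Tightness for a given model).** Suppose that $|v_j-v_{j+1}|=d_j$ and that any two adjacent spreads have correlation at least $\rho\in[0,1]$. With $\Lambda_k:=\sum_{j>k}\lambda_j$, we have $v[n]=\sum_{k=i}^{N-2}\Lambda_k(v_k-v_{k+1})$. Hence $|v[n]|^2\ge\rho\,|\hat\sigma[n]|^2$. For proportional contracts, Theorem 1 then gives
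$$V^1(\sqrt\rho\,\hat\sigma)\le V(v)\le V^1(\hat\sigma).$$

**Remark 3 (Assumptions of part (b)).** Let the $\sigma_j$ be distinct and positive, and suppose that $\sigma_i<\sigma_j$ for some $i<j$ with $i\le N-3$. Choose $k>i$ with $k\ne j$. For small $\varepsilon$, reversing the sign of loading $k$ lowers the volatility of $e_i-(1-\varepsilon)e_j-\varepsilon e_k$. By Theorem 2(b), the conclusion of part (b) then fails on some instance.

Proportional costs are also needed when $N\ge4$ and the $\sigma_j$ are distinct. Indeed, $-e_2-e_3$ is most volatile under perfect correlation, and Theorem 2(a) applies.

The effect of cash costs can nevertheless be bounded using option prices alone.

**Proposition 1 (Cash costs).** *Suppose that $c^W\le\alpha_i^WF_i(0)$ for all $i$. Let $V^\circ(v)$ be the value of the proportional contract with fuel coefficients $\alpha_i^I+c^I/F_i(0)$ and $\alpha_i^W-c^W/F_i(0)$. With $\bar c:=\max\{c^I|C^I|,c^WC^W\}$,*
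$$|V(v)-V^\circ(v)|\le\eta:=\bar c\sum_i\mathbb E\big(s_i/F_i(0)-1\big)^+.$$
*If $|v_i|=\sigma_i$ is constant for each $i$, then $\eta\le\bar c\sum_{i\ge1}\sigma_i\sqrt{T_i/(2\pi)}$.*

*Proof.* The two contracts have the same policies. Their stage $i$ rewards differ by $c_i(a_i)(s_i/F_i(0)-1)$, where $0\le c_i(a_i)\le\bar c$. The positive and negative parts of $s_i/F_i(0)-1$ have equal means, which proves the first claim.

With constant volatility, $s_i$ is lognormal by Lévy's characterization of Brownian motion. The $i$th expectation is then $2\Phi(\sigma_i\sqrt{T_i}/2)-1\le\sigma_i\sqrt{T_i/(2\pi)}$, where $\Phi$ is the standard normal distribution function. □

## 5. Spot Price Policies

In this section, we obtain a one-factor lower bound without reoptimization or lognormality. We allow cash costs. We assume that $x_0$, $\bar x$, $C^I$, and $C^W$ are integers in a suitable unit.

A *spot model* is a Markov chain on $(0,\infty)$ that starts at $s_0$ and has transition kernels $P_0,\dots,P_{N-2}$. We assume that each kernel is stochastically increasing. We also assume that the futures price functions $f_{ij}(z):=\mathbb E[s_j\mid s_i=z]$ are finite and locally Lipschitz. The dynamic program of the spot model is given by $G_{N-1}:=0$ and
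$$J_i(x,z):=\max_{a\in\mathcal A(x)}\{r_i(a,z)+G_i(x-a,z)\},\qquad G_i(y,\cdot):=P_iJ_{i+1}(y,\cdot).$$

Its optimal policy has two basestock targets [16], which we now recall. For $y=1,\dots,\bar x$, let $m_i(y,z):=G_i(y,z)-G_i(y-1,z)$. Let
$$p_i^I(z):=\delta^i(\alpha_i^Iz+c^I),\qquad p_i^W(z):=\delta^i(\alpha_i^Wz-c^W).$$
The maximization is a supremal convolution of concave functions, so it merges their slopes in decreasing order. By induction, $J_i$ and $G_i$ are concave and piecewise linear in inventory, with integer breakpoints. Moreover, $J_i(x,z)-J_i(x-1,z)$ is an order statistic, of a rank that does not depend on $z$, of the following list: the numbers $m_i(y,z)$, $|C^I|$ copies of $p_i^I(z)$, and $C^W$ copies of $p_i^W(z)$.

The targets are
$$\underline b_i(z):=\#\{y:m_i(y,z)>p_i^I(z)\},\qquad\bar b_i(z):=\#\{y:m_i(y,z)>p_i^W(z)\}.$$
An optimal next inventory $y_i(x,z)$ is obtained by projecting $x$ onto $[\underline b_i(z),\bar b_i(z)]$ and then projecting the result onto $[x-C^W,x-C^I]$. Both $y_i(x,z)$ and $x-y_i(x,z)$ are nondecreasing in $x$. If the targets are nonincreasing in $z$, then so is $y_i(x,z)$.

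A market with an arbitrary filtration is *consistent* with the spot model if the following holds. For each maturity $j$ there is an adapted process $z_0^j,\dots,z_j^j$ such that $z_0^j=s_0$ and $z_j^j$ is the market spot price $s_j$. Given all market information at $T_i$, the law of $z_{i+1}^j$ is $P_i(z_i^j,\cdot)$.

The market futures price is then $F_j(T_i)=f_{ij}(z_i^j)$. Each futures price thus evolves as it does in the spot model, while the dependence across maturities is unrestricted. The spot model is the special case in which the processes $z^j$ agree at all common dates.

**Theorem 4 (Robustness of the spot price policy).** *Suppose that the targets are nonincreasing in the spot price. In every consistent market, the policy $x_{i+1}=y_i(x_i,s_i)$ has expected reward at least $J_0(x_0,s_0)$. Consequently, $J_0(x_0,s_0)$ is the minimum value of storage over consistent markets, and this policy maximizes the worst-case expected reward.*

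*Proof.* We split $J_i$ into one term per maturity. For integer $x$ and $j\ge i$, we construct functions $\psi_{ij}(x,z)$ such that:

(i) $\sum_{j\ge i}\psi_{ij}=J_i$;

(ii) $\psi_{ij}(x+1,\cdot)-\psi_{ij}(x,\cdot)$ is nondecreasing;

(iii) $Kf_{ij}+\psi_{ij}(x,\cdot)$ and $Kf_{ij}-\psi_{ij}(x,\cdot)$ are nondecreasing.

Property (iii) bounds the increments of $\psi_{ij}(x,\cdot)$ by $K$ times those of $f_{ij}$. It implies local Lipschitz continuity and all the integrability used below.

We proceed backward. For $j>i$, let $\phi_{ij}(y,\cdot):=P_i\psi_{i+1,j}(y,\cdot)$. There are no such terms when $i=N-1$. These functions sum to $G_i$. They satisfy (ii) and (iii), because $P_i$ preserves monotonicity and $P_if_{i+1,j}=f_{ij}$.

Let a prime denote the derivative in the price argument. Outside one Lebesgue null set, all the functions $f_{ij}$, $\phi_{ij}(y,\cdot)$, and $J_i(x,\cdot)$ are differentiable. There, $\phi_{ij}'(y,z)$ is nondecreasing in $y$ and $|\phi_{ij}'|\le Kf_{ij}'$. Also,
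$$J_i'(x,z)=g_i(x-y_i(x,z))+\sum_{j>i}\phi_{ij}'(y_i(x,z),z).\tag{7}$$
To see (7), note that $J_i(x,\cdot)$ dominates the objective of the action that is optimal at $z$, and touches it at $z$.

Define
$$\psi_{ii}(x,z):=J_i(x,s_0)+\int_{s_0}^zg_i(x-y_i(x,\xi))\,d\xi,$$
$$\psi_{ij}(x,z):=\int_{s_0}^z\phi_{ij}'(y_i(x,\xi),\xi)\,d\xi,\qquad j>i.$$
Property (i) follows from (7). Property (ii) holds because $y_i$ and $x-y_i$ are nondecreasing in $x$. Property (iii) follows from the bounds on the integrands, since $f_{ii}(z)=z$.

Now fix $x$ and $s$, and put $y=y_i(x,s)$. For $j>i$ and any $z$,
$$[\phi_{ij}(y,z)-\phi_{ij}(y,s)]-[\psi_{ij}(x,z)-\psi_{ij}(x,s)]=\int_s^z\big[\phi_{ij}'(y,\xi)-\phi_{ij}'(y_i(x,\xi),\xi)\big]\,d\xi.$$
Because $y_i(x,\cdot)$ is nonincreasing, the integrand is nonnegative for $\xi>s$ and nonpositive for $\xi<s$. The integral is therefore nonnegative for every $z$.

Apply this inequality with $x=x_i$, $s=s_i=z_i^i$, and $z=z_i^j$, and sum over $j>i$. Then add the identity
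$$r_i(x-y,s)+\sum_{j>i}\phi_{ij}(y,s)=J_i(x,s)=\sum_{j\ge i}\psi_{ij}(x,s).$$
The result is
$$r_i(x_i-x_{i+1},s_i)+\sum_{j>i}\phi_{ij}(x_{i+1},z_i^j)\ge\sum_{j\ge i}\psi_{ij}(x_i,z_i^j).\tag{8}$$

Consistency gives $\mathbb E\phi_{ij}(x_{i+1},z_i^j)=\mathbb E\psi_{i+1,j}(x_{i+1},z_{i+1}^j)$. Taking expectations in (8) and summing over $i$ bounds the expected reward below by $\sum_j\psi_{0j}(x_0,s_0)=J_0(x_0,s_0)$. The remaining claims follow because the spot model is itself a consistent market, with value $J_0(x_0,s_0)$. □

The next proposition gives two cases in which Theorem 4 applies. The first is the mean reversion condition of Secomandi [16], for which we include a short proof.

**Proposition 2 (Monotone targets).** *The targets are nonincreasing in the spot price in either of the following cases.*

*(a) The function $\delta\alpha_{i+1}^If_{i,i+1}(z)-\alpha_i^Wz$ is nonincreasing for each $i\le N-2$.*

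*(b) The contract is proportional, and the spot model is a one-factor Black model with $\sigma_1\ge\dots\ge\sigma_{N-1}>0$. Here $P_0(z,\cdot)$ is taken to be the law of $s_1$ for every $z$.*

*Proof.* (a) It suffices to show that $m_i(y,z)-\delta^i\alpha_i^Wz$ is nonincreasing in $z$. This is clear for $i=N-1$. Suppose that it holds in stage $i\ge1$. Then $m_i(y,z)$, $p_i^I(z)$, and $p_i^W(z)$ all become nonincreasing after subtracting $\delta^i\alpha_i^Iz$. The same is true of their order statistic $J_i(x,z)-J_i(x-1,z)$. Applying $P_{i-1}$ shows that $m_{i-1}(x,z)-\delta^i\alpha_i^If_{i-1,i}(z)$ is nonincreasing. The hypothesis then gives the claim in stage $i-1$.

(b) For $i\ge1$, $f_{ij}(z)$ is a positive constant times $z^{\sigma_j/\sigma_i}$, and for $j\ge1$, $f_{0j}$ is constant. Hence $f_{ij}(z)/z$ is nonincreasing. By Lemma 1(c), $m_i(y,z)/z$ equals $W_i(T_i,y,\cdot)-W_i(T_i,y-1,\cdot)$ evaluated at $(f_{ij}(z)/z)_{j>i}$. It is nonincreasing by Lemma 1(b), whereas $p_i^I(z)/z$ and $p_i^W(z)/z$ are constant. □

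**Remark 4 (Attaining the lower bound without reoptimization).** Every model in Theorem 3(b) is consistent with the spot model in Proposition 2(b). Indeed, $Z_j:=\int v_j\cdot dZ/\sigma_j$ is a Brownian motion for the market filtration, and for $i\ge1$ we can take $z_i^j=F_i(0)\exp(\sigma_iZ_j(T_i)-\sigma_i^2T_i/2)$. A single table of basestock targets, computed at time $0$, thus earns at least $V^1(\sigma)$ in expectation under every correlation structure.

## 6. Benchmark Instances

In this section, we apply our results to the 24-stage instances of [12]. We use only the data reported there.

**Cash costs.** The three capacity pairs give $\bar c=0.003$, $0.006$, and $0.009$. All the implied volatilities in [12, Table 14] satisfy $\sigma_i\sqrt{T_i}\le0.61$, with $T_i=i/12$. Proposition 1 then gives $\eta\le0.017$, $0.034$, and $0.051$, respectively. On every instance this is at most 1.2% of the dual upper bound in [12, Table 3].

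**Correlation matrices.** Matrix B of [12] is matrix A with every off-diagonal entry lowered by 0.12. The volatilities satisfy the condition of Corollary 1(b). Hence B gives at least as high a value as A for every proportional contract and every initial curve. With cash costs, the same ranking holds up to $2\eta$. This accounts for the direction of the differences observed in [12].

**Bounds.** Theorem 3(a) applies to the proportional version of each instance, with $d_j^2=\sigma_j^2+\sigma_{j+1}^2-2\rho_{j,j+1}\sigma_j\sigma_{j+1}$. Adding $\eta$ gives an upper bound for the original instance that remains valid whatever the nonadjacent correlations are. We do not claim that it is close to the value under A or B. Theorem 3(b) does not apply to these instances, because their volatilities are seasonal rather than monotone.

## 7. Conclusions

Storage ranks nondegenerate Black models by the volatilities of positions that are long one maturity and short later ones. This order is weaker than the positive semidefinite order, which is why a one-factor model can bound a market with many factors.

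For proportional costs, a one-factor model calibrated to adjacent spreads gives the sharp upper bound. One calibrated to nonincreasing futures volatilities gives the sharp lower bound, and a merchant can lock in this amount without knowing any correlation. Under the conditions of §5, the classical spot price policy is also optimal against the worst dependence across maturities.

Two questions remain open. One is to find the smallest value of storage when volatilities are seasonal, where perfect correlation need not be the worst case. The other is whether a weaker order suffices when maturities are equally spaced and fuel losses are small.
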